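# The Price of Frozen Features in Lifelong Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lifelong learner can change its representation in two ways. It can add a feature and leave the old ones frozen, or it can refine the representation as a whole. We determine how these two resources trade off against sample size when the tasks are halfspaces in $\mathbb R^d$ that share $k$ linear features. Suppose the learner may hold $w\ge k$ features and refine $r$ times. For fixed $w$, $r$ and a fixed, sufficiently large number of tasks, error $\epsilon$ costs $\tilde\Theta(d/\epsilon^{\alpha})$ examples, where

$$\binom{\alpha+r}{r+1}=\frac{w}{w-k+1}$$

and the left side is interpolated linearly between integers $\alpha$. Thus $k$ frozen features cost $\epsilon^{-k}$, and a single refinement lowers the exponent to about $\sqrt{2k}$. The lower bound holds for every algorithm and every isotropic log-concave input distribution. It shows that refinement has an exponential benefit, and that the $\tilde O(1/\epsilon^2)$ guarantee previously claimed for $k$ frozen features is false for all $k\ge3$.

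## 1 Introduction

In lifelong learning, tasks arrive one at a time and are solved on top of a shared representation, which is itself being learned. The simplest protection against forgetting is never to alter a feature once it is in use, so that new tasks can only add features. Progressive networks [R+16] work this way, as does the algorithm of Balcan, Blum and Vempala [BBV15] for halfspaces in a common $k$-dimensional subspace.

Frozen features keep their estimation errors, and later features are spent correcting them. Cao, Liu and Vempala [CLV22] showed that $O(k\log(\log k/\epsilon))$ frozen features suffice at a sample cost nearly linear in $1/\epsilon$. They also introduced *representation refinement*, which replaces the features by a smaller set without using new data. By refining after every addition, they keep at most $2k$ features.

These guarantees describe two extremes: a learner that never refines but has ample room, and one that has little room but refines freely. Both resources are costly. Every feature is evaluated at every prediction, and a refinement can change the classifier of every earlier task. This leads to three questions.

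> - How many examples does a learner need if its features are frozen and it has few to spare?
> - How much does one refinement help?
> - What is the exchange rate between features, refinements and examples?

We answer them by finding the exact exponent of $1/\epsilon$ for every width and every number of refinements.

### 1.1 Problem Settings

We use the linear model of [CLV22]. Unit vectors $a_1,\dots,a_m\in\mathbb R^d$ are fixed in advance and lie in an unknown subspace of dimension $k\ge2$. An example of task $t$ is a pair $(x,\operatorname{sign}\langle a_t,x\rangle)$ with $x\sim D$. For nonzero $u,v$, let

$$d_D(u,v)=\Pr_{x\sim D}\big[\operatorname{sign}\langle u,x\rangle\ne\operatorname{sign}\langle v,x\rangle\big].$$

At step $t$ the learner draws as many examples of task $t$ as it wishes. It then outputs a subspace $V_t$, the span of its features, and a nonzero *head* in $V_t$ for each task $j\le t$. A head $h$ has error $d_D(h,a_j)$ on task $j$.

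The *width* of the learner is $\max_t\dim V_t$. Step $t$ is a *refinement* if $V_{t-1}\not\subseteq V_t$. A learner that makes no refinements is *frozen*. As in the refinement algorithm of [CLV22], the learner may remember information besides $V_t$.

Let $n(w,r)$ be the least $n$ for which some learner achieves the following on every task sequence, with probability at least $2/3$. It draws at most $n$ examples, has width at most $w$, makes at most $r$ refinements, and outputs only heads of error at most $\epsilon$. Throughout, $w\ge k$, $r\ge0$ and $0<\epsilon<1/2$.

### 1.2 Main Results

Our only distributional assumption is that of [CLV22], written with distances in place of angles. Every isotropic log-concave distribution satisfies it [BBV15, Lemma 1].

**Assumption 1.** There are constants $0<c_-\le1\le c_+$ such that $c_-\|u-v\|\le d_D(u,v)\le c_+\|u-v\|$ for all unit vectors $u,v$.

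Let $B_r:[0,\infty)\to[0,\infty)$ equal $\binom{x+r}{r+1}$ at each integer $x$ and be linear between consecutive integers. This function is strictly increasing. Define $p$, $T$ and the exponent $\alpha>1$ by

$$p=w-k+1,\qquad T=(r+1)(w+1),\qquad B_r(\alpha)=\frac wp. \tag{1}$$

> **Theorem 1 (Upper Bound).** Under Assumption 1,
> $$n(w,r)=\tilde O\left(dk\sqrt{\frac wp}\,\Big(\frac C\epsilon\Big)^{\alpha}+\frac{wm}{\epsilon}\right).$$

No algorithm has a better exponent.

> **Theorem 2 (Lower Bound).** There is a constant $C_0$ with the following property. Let $D$ be any distribution satisfying Assumption 1, let $d\ge C_0(w+\log(r+1))$, and let $m\ge T$.
>
> (a) If $r=0$ and $\epsilon<1/C_0$, then $n(w,0)\ge d\,w^{-2}\,(C_0\epsilon)^{-w/p}$.
>
> (b) For every $r$, if $\epsilon<1/(C_0T^3)$, then $n(w,r)\ge d\,(C_0T^3\epsilon)^{-\alpha}$.
>
> Both bounds hold even if the learner may draw fresh examples of earlier tasks and needs a head only for the current task.

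For fixed $w$, $r$ and $m\ge T$, the two theorems give $n(w,r)=\tilde\Theta(d/\epsilon^\alpha)$. This has several consequences.

**The price of freezing.** For $r=0$ the exponent is $w/(w-k+1)$. It equals $k$ with no spare feature and $(k+1)/2$ with one. It stays bounded as $k$ grows only if there are $\Omega(k)$ spare features.

**The benefit of refinement.** For $w=k$ and fixed $r$, the exponent is asymptotic to $((r+1)!\,k)^{1/(r+1)}$ as $k\to\infty$. For example, when $w=k=120$:

| Refinements $r$ | 0 | 1 | 2 | 6 | 13 | 118 |
|---|---|---|---|---|---|---|
| Exponent $\alpha$ | 120 | 15 | 8 | 4 | 3 | 2 |

**The exchange rate.** Once $p(r+1)\ge k-1$, equation (1) reads

$$\alpha=1+\frac{k-1}{(w-k+1)(r+1)},$$

so spare features and refinements play symmetric roles. With $w=k$ and $r=\lceil k\log(1/\epsilon)\rceil$, Theorem 1 gives $\tilde O(dk^{1.5}/\epsilon+km/\epsilon)$. This is the bound of [CLV22], attained with exactly $k$ features. By Theorem 2(a), a frozen learner of the same width needs $2^{\Omega(k)}$ examples even for a small constant $\epsilon$.

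### 1.3 Related work

The closest results are those of [BBV15] and [CLV22], compared in Table 1.

| Source | Width | Refinements | Examples |
|---|---|---|---|
| [BBV15], as claimed | $k$ | $0$ | $\tilde O(dk^2/\epsilon^2)$ |
| [CLV22], basic | $O(k\log\frac{\log k}{\epsilon})$ | $0$ | $\tilde O(dk^{1.5}/\epsilon)$ |
| [CLV22], with refinement | $2k$ | $O(k\log\frac{\log k}{\epsilon})$ | $\tilde O(dk^{1.5}/\epsilon)$ |
| This paper | any $w\ge k$ | any $r$ | $\tilde O(dk\sqrt{w/p}\,(C/\epsilon)^\alpha)$, with $\alpha$ optimal |

*Table 1. Each bound has a further term $\tilde O(\text{width}\cdot m/\epsilon)$.*

Our theorems conflict with two published claims.

First, Theorem 2(a) contradicts the first row of the table for every $k\ge3$. That claim is [BBV15, Theorem 1], and it is repeated in [CLV22, Appendix C]. It rests on a perturbation lemma to which Section 4 gives a counterexample. The main upper bounds of [CLV22] do not use this lemma.

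Second, with $w=2k$ and $r=\lceil\log(1/\epsilon)\rceil$, Theorem 1 gives $\tilde O(dk/\epsilon+km/\epsilon)$. This is below the black-box lower bound of [CLV22, Theorem 2], although we use our single-task learner only through its accuracy guarantee. The proof of that bound lets the black box answer with a vector in the current feature subspace. Such an answer is not legal when the requested accuracy is finer than the task's distance from the subspace.

Wang, Zhang and Vinayak [WZV25] treat general function classes and bound the number of times the representation is retrained by a task-eluder dimension. Peng and Risteski [PR22] fix the width and freeze the heads, with unlimited examples. Woodruff and Zhou [WZ26] bound the total change of a low-rank approximation to a stream of exactly observed vectors. We know of no earlier lower bound relating width, refinements and sample size.

Several of our tools are standard. Comparing Gram–Schmidt residuals with singular values through a determinant comes from the analysis of greedy reduced bases [DPW13]. Selecting vectors by ridge leverage is used in [CMP16, E+24], and Lemma 3 below is an elliptical potential argument [APS11]. Lower bounds for halfspaces by counting labelings appear in [Lon95]. The binomial recursion resembles the one for checkpointing in reverse differentiation [Gri92].

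**Notation.** Norms are Euclidean, logarithms are natural, and $x_+=\max(x,0)$. We write $\mathbb B$ for the unit ball. Constants, including $C$, $C'$ and those in $O(\cdot)$, depend only on $c_-$ and $c_+$. The notation $\tilde O$ hides fixed powers of $\log m$ and $\log(1/\epsilon)$. Assumption 1 implies that for all nonzero $u,v$,

$$d_D(u,v)\le 2c_+\|u-v\|/\|u\|. \tag{2}$$

## 2 Algorithms

### 2.1 Learning in a Subspace

We use one routine for all single-task learning. It is the familiar search over a net [BI91, BLL09].

> **Fit$(V,\gamma)$.** Take a maximal $\gamma$-separated set of unit vectors in $V$. Draw $\lceil C(\dim V+\log(6m))/\gamma\rceil$ examples of the current task. Return any vector of the set whose empirical error is at most $6c_+\gamma$. If there is none, fail.

Put $\kappa=12c_+/c_-$.

**Lemma 1.** Let $a$ be the current target and let $0<\gamma<1$. With probability at least $1-1/(6m)$, both of the following hold: if $\operatorname{dist}(a,V)\le\gamma$ then Fit does not fail, and any returned $h$ satisfies $\|h-a\|\le\kappa\gamma$.

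*Proof.* Let $n$ be the number of examples. If $\operatorname{dist}(a,V)\le\gamma$, some net point is within $3\gamma$ of $a$ and so has error at most $3c_+\gamma$. By the Chernoff bound, it is rejected with probability at most $e^{-c_+\gamma n}$.

For $j\ge1$, consider the net points whose distance from $a$ lies in $(j\kappa\gamma,(j+1)\kappa\gamma]$. A volume comparison shows that there are at most $(5j\kappa)^{\dim V}$ of them. Each has error at least $12jc_+\gamma$, so it passes with probability at most $e^{-jc_+\gamma n}$. Summing over $j$ proves the lemma when $C$ is large enough. ∎

### 2.2 Lifelong Learning with a Refinement Budget

The outer loop follows [BBV15, CLV22]: try the current features, and learn the task accurately if they do not suffice. The main new element is the refinement rule. It discards directions to make room for future features, and the amount discarded depends on how many refinements remain.

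Set

$$\gamma=\frac{\epsilon}{14c_+\kappa},\qquad q=\frac\gamma4,\qquad \Lambda=2\kappa\gamma,\qquad N=\lceil Ck\log(1/\epsilon)\rceil,\qquad \delta=\frac{q^\alpha}{2}\min\Big(1,\sqrt{\frac pN}\Big).$$

In particular, $\delta\le q/2$.

For a positive semidefinite matrix $M$, let $\sigma_1\ge\sigma_2\ge\cdots$ be the square roots of its eigenvalues. Write each nonzero $\sigma_j$ as $q^{s_j}$, and call $s_j$ the *depth* of the $j$-th eigenvector. If $M$ has rank at least $w+1$, define

$$\Phi_M(\ell)=\sum_{j=1}^{w+1}(s_j-\ell)_+ .$$

> **Algorithm 1.** Start with $V=\{0\}$, $M=0$ and $i=r$. For $t=1,\dots,m$:
>
> 1. Run Fit$(V,\gamma)$. If it returns $h$ with $h^\top(M+\Lambda^2I)^{-1}h\le4$, set $\hat a_t=h$ and go to step 5.
> 2. Set $\hat a_t=\mathrm{Fit}(\mathbb R^d,\delta/\kappa)$ and add $\hat a_t\hat a_t^\top$ to $M$. Call $\hat a_t$ an *anchor*.
> 3. If $\operatorname{dist}(\hat a_t,V)>2q$, *append* the anchor: replace $V$ by $V+\operatorname{span}(\hat a_t)$.
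> 4. If $\dim V=w+1$, an *overflow* occurs. Let $\ell$ be the largest integer with
> $$0\le \ell<\alpha\quad\text{and}\quad \Phi_M(\ell)\le p\,B_i(\alpha-\ell). \tag{3}$$
> Replace $V$ by the span of the eigenvectors of $M$ with $\sigma_j>q^{\ell+1}$, and decrease $i$ by one.
> 5. Output $V_t=V$. The head of task $j\le t$ is the orthogonal projection of $\hat a_j$ onto $V$.

The subspace $V$ always lies in the range of $M$, so $\Phi_M$ is defined at every overflow. The algorithm aborts if the call in step 2 fails, or if at an overflow $i=0$ or no $\ell$ satisfies (3). We will show that it does not abort when all calls to Fit behave as in Lemma 1.

## 3 Theoretical Guarantees

The following is the detailed form of Theorem 1.

**Theorem 3.** With probability at least $2/3$, Algorithm 1 has width at most $w$, makes at most $r$ refinements, outputs only heads of error at most $\epsilon$, and draws

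$$O\left(N(d+\log m)\sqrt{1+\frac Np}\,\Big(\frac C\epsilon\Big)^\alpha+\frac{m(w+\log m)}\epsilon\right)$$

examples.

**Proof idea and plan.** A deep direction is one in which the anchors have little extent. The anchors are close to a $k$-dimensional subspace, so the last $p$ of the first $w+1$ directions have average depth more than $\alpha$. This bounds $\Phi_M$ from below. In the other direction, appended anchors create volume. Lemma 4 shows that if we cut at depth $\ell+1$, then by the next overflow $\Phi_M(\ell)$ has fallen to at most $\Phi_M(\ell)-\Phi_M(\ell+1)$. Each refinement thus takes a finite difference, and Pascal's rule limits how often this can happen.

There are at most $2m$ calls to Fit, so with probability at least $2/3$ all of them behave as in Lemma 1. We assume this for the rest of the section. Every anchor is then within $\delta$ of its target, and every $\hat a_t$ is within $\kappa\gamma$ of its target. The lemmas concern the run up to a possible abort.

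**Lemma 2 (No Forgetting).** Every head has error at most $\epsilon$.

*Proof.* We show that $\operatorname{dist}(\hat a_j,V)\le3\Lambda$ whenever heads are output. An estimate accepted in step 1 lies in $V$, and an anchor is within $2q$ of $V$ after step 3. Appending does not increase distances, so it remains to consider overflows.

The inequality $\hat a_j^\top(M+\Lambda^2I)^{-1}\hat a_j\le4$ holds when $\hat a_j$ is stored, either by the test in step 1 or because $M\succeq\hat a_j\hat a_j^\top$. It persists because $M$ only grows. After an overflow, $V^\perp$ is spanned by eigenvectors of $M$ with eigenvalue at most $q^2$. Hence

$$\operatorname{dist}(\hat a_j,V)^2\le4(q^2+\Lambda^2)\le9\Lambda^2 .$$

The head is therefore within $3\Lambda+\kappa\gamma=7\kappa\gamma<1$ of $a_j$. It is nonzero, and by (2) its error is at most $14c_+\kappa\gamma=\epsilon$. ∎

**Lemma 3 (Few Anchors).** If the constant in $N$ is large enough, there are at most $N$ anchors.

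*Proof.* We start with a general bound. Let $0<\lambda\le1/2$, and let $y_1,\dots,y_n$ be unit vectors within $\lambda/2$ of a $k$-dimensional subspace. Suppose that

$$y_j^\top\Big(\lambda^2I+\sum_{j'<j}y_{j'}y_{j'}^\top\Big)^{-1}y_j\ge1\quad\text{for all }j. \tag{4}$$

The top $k$ eigenvalues of $\sum_j y_jy_j^\top$ sum to at most $n$, and the others sum to at most $n\lambda^2/4$. The matrix determinant lemma gives

$$2^n\le\det\Big(I+\lambda^{-2}\sum_j y_jy_j^\top\Big)\le\Big(1+\frac n{k\lambda^2}\Big)^ke^{n/4}.$$

Hence $n=O(k\log(1/\lambda))$. We apply this to each of the two kinds of anchor.

*Appended anchors.* Suppose $\hat a_t$ is about to be appended. Let $M'$ be the sum of $\hat a\hat a^\top$ over the anchors appended earlier. Choose a unit vector $z\perp V$ with $\langle z,\hat a_t\rangle>2q$.

The anchors appended since the last overflow, or since the start if there was none, lie in $V$ and are orthogonal to $z$. The others were already counted in $M$ at the last overflow, and $z$ is orthogonal to the eigenvectors retained then. So $z^\top M'z\le q^2$. By Cauchy–Schwarz,

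$$4q^2<\langle z,\hat a_t\rangle^2\le 2q^2\cdot\hat a_t^\top(M'+q^2I)^{-1}\hat a_t .$$

Thus the appended anchors satisfy (4) with $\lambda=q$.

*Other anchors.* If the anchor $\hat a_t$ is not appended, then $\operatorname{dist}(a_t,V)\le2q+\delta\le\gamma$. So step 1 returned some $h$, and $h$ failed the test there. With $M$ as in step 1, this means $\|(M+\Lambda^2I)^{-1/2}h\|>2$. Since $\|h-\hat a_t\|\le\kappa\gamma+\delta\le\Lambda$, we get $\|(M+\Lambda^2I)^{-1/2}\hat a_t\|>1$. Removing the appended anchors from $M$ only increases this norm. Thus these anchors satisfy (4) with $\lambda=\Lambda$.

Both counts are $O(k\log(1/\epsilon))$. The argument used only $\delta\le q/2$, so the implied constant does not depend on the choice of $N$. ∎

**Lemma 4 (One Phase).** Let $\ell\ge0$. Suppose that at some moment $V$ is spanned by the eigenvectors of $M$ with $\sigma_j>q^{\ell+1}$, and that $v=\dim V\le w$. Let $M'$ be the value of $M$ at the next overflow. Then

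$$\Phi_{M'}(\ell)\le(w+1-v)+\sum_{j\le v}(s_j-\ell)_+ .$$

If $M$ has rank at least $w+1$, the right side equals $\Phi_M(\ell)-\Phi_M(\ell+1)$.

*Proof.* Put $\lambda=q^\ell\le1$ and $n=w+1-v$. Let $y_1,\dots,y_n$ be the anchors appended from this moment up to the overflow. Let $\psi_1,\dots,\psi_v$ be the orthonormal eigenvectors spanning $V$. Form the $d\times(w+1)$ matrix $Z$ with columns

$$\min(1,\sigma_1/\lambda)\,\psi_1,\ \dots,\ \min(1,\sigma_v/\lambda)\,\psi_v,\ \ y_1,\ \dots,\ y_n,$$

and let $\tau_1\ge\dots\ge\tau_{w+1}$ be its singular values.

Each $y_j$ is at distance more than $2q$ from the span of the preceding columns. Therefore

$$\prod_j\tau_j\ge(2q)^n\prod_{j\le v}\min(1,\sigma_j/\lambda).$$

Next, $ZZ^\top\preceq I+\sum_jy_jy_j^\top$. The matrix on the right has all eigenvalues at least $1$. Its determinant is at most $2^n$, since each rank-one term at most doubles it. Hence $\prod_j\max(1,\tau_j)\le2^{n/2}$.

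Finally, $\lambda^2ZZ^\top\preceq M+\sum_jy_jy_j^\top\preceq M'$, so $\sigma'_j\ge\lambda\tau_j$. Together these give

$$\prod_{j\le w+1}\min(1,\sigma_j'/\lambda)\ \ge\ \prod_j\min(1,\tau_j)\ =\ \frac{\prod_j\tau_j}{\prod_j\max(1,\tau_j)}\ \ge\ q^n\prod_{j\le v}\min(1,\sigma_j/\lambda).$$

Since $\min(1,\sigma_j/\lambda)=q^{(s_j-\ell)_+}$ and $q<1$, this is the stated inequality.

For the last claim, note that $(s_j-\ell)_+-(s_j-\ell-1)_+$ equals $(s_j-\ell)_+$ for $j\le v$ and equals $1$ for $j>v$. ∎

**Proof of Theorem 3.** We use two properties of $B_i$. First, $B_i(x)=x$ if $i=0$ or $x\le1$. Second,

$$B_i(x)-B_i(x-1)=B_{i-1}(x)\qquad(i\ge1,\ x\ge1). \tag{5}$$

At integers this is Pascal's rule, and both sides are linear in between.

Consider any overflow. By Lemma 3,

$$\sum_{j>k}\sigma_j^2\le N\delta^2\le pq^{2\alpha}/4.$$

Apply the AM–GM inequality to the $p$ indices $k+1,\dots,w+1$. It gives $s_{k+1}+\dots+s_{w+1}>p\alpha$. Consequently,

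$$\sigma_{w+1}<q^\alpha\qquad\text{and}\qquad\Phi_M(\ell)>p(\alpha-\ell)\ \text{ for every }\ell. \tag{6}$$

We claim that at each overflow some $\ell$ satisfies (3). After the first task, the hypothesis of Lemma 4 holds with $\ell=0$, $v=1$ and $s_1=0$. So at the first overflow $\Phi_M(0)\le w=pB_r(\alpha)$, as required.

Suppose the claim holds at an overflow with counter $i$, and let $\ell$ be the largest integer satisfying (3). By (6), $B_i(\alpha-\ell)>\alpha-\ell$. This forces $i\ge1$ and $\ell+1<\alpha$. In particular the algorithm does not abort. Since $\sigma_{w+1}<q^\alpha<q^{\ell+1}$, the new subspace has dimension at most $w$.

By maximality of $\ell$, we have $\Phi_M(\ell+1)>pB_i(\alpha-\ell-1)$. If there is another overflow, Lemma 4 and (5) give

$$\Phi_{M'}(\ell)\le\Phi_M(\ell)-\Phi_M(\ell+1)\le pB_i(\alpha-\ell)-pB_i(\alpha-\ell-1)=pB_{i-1}(\alpha-\ell).$$

This proves the claim by induction.

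Every overflow has $i\ge1$, so there are at most $r$ overflows and hence at most $r$ refinements. The width is at most $w$, and Lemma 2 gives the accuracy. Step 1 costs $O((w+\log m)/\gamma)$ examples per task. Step 2 costs $O((d+\log m)/\delta)$ examples and runs at most $N$ times. Adding these proves Theorem 3. Theorem 1 follows because $1+N/p=O((w/p)\log(1/\epsilon))$. ∎

## 4 A Lower Bound for All Lifelong Learners

We begin with a small example of how errors compound in frozen features. For small $\gamma>0$, take

$$a_1=e_1,\qquad a_2=e_1+2\gamma e_2,\qquad a_3=e_2+2\gamma e_3,$$

and replace $a_1$ by $e_1+\delta e_4$, where $\delta=\gamma^2/30$. Each of the resulting vectors makes an angle of at least $\gamma$ with the span of its predecessors. Their span in $\mathbb R^4$ has normal vector

$$\big(-\delta,\ \delta/(2\gamma),\ -\delta/(4\gamma^2),\ 1\big).$$

So $e_3$, which lies in the original span, stays at distance about $1/120$ from the perturbed span as $\gamma\to0$. This is the familiar ill-conditioning of triangular matrices whose pivots are only moderately small [Kah66].

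The perturbation lemma [BBV15, Lemma 3] would bound this distance by $6\delta/\gamma=\gamma/5$, so the lemma is false. Its inductive proof adjoins the last vector to both subspaces, after which the earlier vectors need no longer be separated. We now show that no learner avoids the effect.

**Proof idea.** We present $r+1$ blocks of $w+1$ tasks and force the heads within each block to be linearly independent. Every block then contains a refinement. There are two ways to force a new dimension.

1. At position $j\le k$ of a block, the task contains fresh randomness in $j$ directions. It is then unlikely to be near the span of $j-1$ heads. We call these steps *early*.
2. At the last $p$ positions, the task has a substantial component in a direction that all earlier tasks barely touched. It then cannot be predicted from their examples. We call these steps *late*.

The difficulty is that the early steps involve all $k$ directions, yet they must not reveal the directions needed for the late steps. We therefore attach each random perturbation to a direction that is itself poorly known. This uses up that direction, and counting the directions used gives (1).

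### 4.1 Unpredictable Tasks and Frozen Learners

Let $G$ be a $d\times k$ matrix with independent $N(0,1/d)$ entries. Our targets have the form $Gu/\|Gu\|$ with $u\in\mathbb R^k$. We refer to such a target as the task $Gu$.

**Lemma 5 (Unpredictable Task).** Let $d\ge2w$, and let $u_1,\dots,u_t\in\mathbb R^k$ be fixed vectors of norm at least $1/2$. Suppose that $\langle f,u_t\rangle=1$, that $|\langle f,u_j\rangle|\le\omega$ for $j<t$, and that $0<\rho\le1/(2\|f\|)$. Let $H$ be a subspace of dimension at most $w$ that is a function of $n$ examples from each of the tasks $Gu_1,\dots,Gu_{t-1}$. Then

$$\Pr\big[\operatorname{dist}(Gu_t,H)\le\rho/150\big]\le \frac{Cnt\rho\omega}{d}+e^{-d}.$$

*Proof.* Write $G=G'+\rho gf^\top$, where $g\sim N(0,I/d)$ and $G'$ is independent of $g$, with independent $N(0,(I-\rho^2ff^\top)/d)$ rows. Let $X$ denote all the inputs and $Y$ all the labels.

*Step 1: the labels have small entropy given $(G',X)$.* Consider an input $x$ of task $j<t$. Its label is $\operatorname{sign}\langle y+\tau g,x\rangle$, where $y=G'u_j$ and $\tau=\rho\langle f,u_j\rangle$. If $\tau=0$ or $x=0$, the label is determined by $(G',x)$.

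Otherwise, let $Q$ be the standard Gaussian tail function and put $z=\sqrt d\,|\langle y,x\rangle|/(|\tau|\|x\|)$. Given $(G',x)$, the label differs from $\operatorname{sign}\langle y,x\rangle$ with probability $Q(z)$. Its entropy is therefore at most

$$2\sqrt{Q(z)}\le2e^{-z^2/4}\le C\,Q(z/2).$$

The last inequality holds because $Q(z/2)\ge(2\pi)^{-1/2}e^{-(z/2+1)^2/2}\ge(2\pi)^{-1/2}e^{-z^2/4-1}$.

Now $Q(z/2)$ is the probability, over $g$, that $y+2\tau g$ and $y$ classify $x$ differently. Averaging over $x$ and $G'$ and using (2), the conditional entropy of the label is at most

$$C\,\mathbb E\,d_D(y,y+2\tau g)\le4Cc_+|\tau|\ \mathbb E\|g\|\ \mathbb E\|y\|^{-1}.$$

Here $\mathbb E\|g\|\le1$. Also $y\sim N(0,\beta I/d)$ with $\beta\ge\frac34\|u_j\|^2\ge\frac3{16}$, so $\mathbb E\|y\|^{-2}=d/(\beta(d-2))=O(1)$. By subadditivity, the entropy of $Y$ given $(G',X)$ is $O(nt\rho\omega)$.

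*Step 2: a fixed subspace is unlikely to be close.* Fix $G'$ and a subspace $H_0$ of codimension $d'\ge d/2$. We have $Gu_t=G'u_t+\rho g$. For this point to be within $\rho/150$ of $H_0$, the projection of $g$ onto $H_0^\perp$ must fall in a given ball of radius $1/150$. Multiplying the maximum density by the volume of that ball bounds the probability by

$$\Big(\frac d{2\pi}\Big)^{d'/2}\Big(\frac{2\pi e}{150^2\,d'}\Big)^{d'/2}\le\Big(\frac{2e}{150^2}\Big)^{d/4}\le e^{-2d}.$$

*Step 3: a union bound.* Given $(G',X)$, call a label vector *likely* if its conditional probability is at least $e^{-d}$. There are at most $e^d$ likely vectors, and each determines one subspace $H$. Since $g$ is independent of $(G',X)$, Step 2 shows that $Gu_t$ is within $\rho/150$ of one of these subspaces with probability at most $e^{-d}$.

Finally, apply Markov's inequality to $-\log\Pr[Y\mid G',X]$. By Step 1, the probability that $Y$ is not likely is $O(nt\rho\omega/d)$. ∎

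The next lemma fits many unpredictable tasks into few dimensions. It is close in spirit to Horn's theorem on matrices with prescribed eigenvalues and singular values [Hor54].

We use the converse of eigenvalue interlacing [HJ13, Section 4.3]: if a real symmetric matrix $A$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_F$, and $\lambda'_1\ge\lambda_1\ge\lambda'_2\ge\dots\ge\lambda'_F\ge\lambda_F$, then $A+vv^\top$ has eigenvalues $\lambda'_1,\dots,\lambda'_F$ for some real vector $v$.

**Lemma 6 (Chain of Ellipsoids).** Let $1\le F\le J$ be integers, let $0<\lambda<1$, and put $\zeta=\lambda^{F/J}$. There are centered ellipsoids $\lambda\mathbb B=L_0\subseteq\dots\subseteq L_J=\mathbb B$ in $\mathbb R^F$ and vectors $y_j\in L_j$ and $\phi_j$, for $1\le j\le J$, such that

$$\langle\phi_j,y_j\rangle=1,\qquad|\langle\phi_j,y\rangle|\le\zeta\ \text{ for all }y\in L_{j-1},\qquad\|\phi_j\|\le\zeta/\lambda .$$

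*Proof.* Let $\theta=F/J\le1$. For $1\le i\le F$, put $\xi_i(j)=\min(1,(j\theta-i+1)_+)$. Then

$$\xi_{i+1}(j)\le\xi_i(j-1)\le\xi_i(j)\qquad\text{and}\qquad\sum_i\xi_i(j)=j\theta.$$

Starting from $A_0=\lambda^2I$, we can therefore choose rank-one updates $A_j=A_{j-1}+v_jv_j^\top$ so that $A_j$ has eigenvalues $\lambda^{2-2\xi_i(j)}$. We have $A_J=I$ and $\det A_j=\zeta^{-2}\det A_{j-1}$. Put $L_j=A_j^{1/2}\mathbb B$.

The map $A_{j-1}^{-1/2}$ sends $L_{j-1}$ to the unit ball. It sends $L_j$ to the unit ball stretched along a single unit vector $e$, and by the determinant identity the stretch factor is $1/\zeta$. Take $y_j=A_{j-1}^{1/2}e/\zeta$ and $\phi_j=\zeta A_{j-1}^{-1/2}e$. The first two properties are immediate. The third follows from the second, since $\lambda\mathbb B\subseteq L_{j-1}$. ∎

**Common setup.** In both parts of Theorem 2 we present tasks $Gu_1,\dots,Gu_T$, where the $u_t$ are independent of $G$ and satisfy $1/2\le\|u_t\|\le3$. If $m>T$, we repeat the last task. A learner that succeeds with probability $2/3$ on every sequence also does so on this random one.

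Let $n$ be the learner's budget. Draw $n$ examples of each task in advance. If the learner exceeds its budget, stop it and let it output a fixed head from then on.

Let $h_t$ be the head output for task $t$ at step $t$. Let $H_t$ be the span of the $h_j$ for the earlier steps $j$ of the same block. Then $\dim H_t\le w$, and $H_t$ depends only on the learner's coins and the examples of tasks before $t$. Put $\epsilon'=6\epsilon/c_-$, and call step $t$ *predicted* if $\operatorname{dist}(Gu_t,H_t)\le\epsilon'$.

Let $\mathcal G$ be the event that all singular values of $G$ lie in $[1/2,2]$. They lie within $\sqrt{k/d}+s$ of $1$ except with probability at most $2e^{-ds^2/2}$ [DS01, Theorem II.13]. So $\Pr[\mathcal G]\ge1-2e^{-d/32}$ when $d\ge16k$.

Suppose that $\mathcal G$ holds and the learner succeeds. Some block contains no refinement. Its $w+1$ heads all lie in the last $V_t$ of the block, which has dimension at most $w$. So $h_t\in H_t$ for some $t$ in the block. By Assumption 1, $h_t/\|h_t\|$ is within $\epsilon/c_-$ of $a_t$. Since $\|Gu_t\|\le6$, step $t$ is predicted. Therefore

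$$\frac23\le2e^{-d/32}+\sum_{t=1}^T\Pr[\mathcal G\text{ holds and step }t\text{ is predicted}]. \tag{7}$$

From here on, $\rho=150\epsilon'$.

**Proof of Theorem 2(a).** Here $\alpha=w/p$ and $T=w+1$. For large $C_0$ we have $2\rho<1$. Apply Lemma 6 with $F=k-1$, $J=w$ and $\lambda=(2\rho)^\alpha$. Since $\alpha(k-1)/w=\alpha-1$, we get $\zeta=(2\rho)^{\alpha-1}$ and $\|\phi_j\|\le1/(2\rho)$.

Write $\mathbb R^k=\mathbb Re_0\oplus\mathbb R^{k-1}$, and take $u_1=e_0$ and $u_{j+1}=e_0+y_j$. Step 1 is not predicted on $\mathcal G$, because $H_1=\{0\}$. For step $j+1$, condition on the learner's coins and apply Lemma 5 with $f=\phi_j$ and $\omega=\zeta$. Then (7) gives

$$\frac23\le2e^{-d/32}+we^{-d}+\frac{Cnw^2(2\rho)^\alpha}{d}.$$

For large $C_0$ the first two terms sum to at most $1/3$. Since $\rho=O(\epsilon)$ and $\alpha\ge1$, it follows that $n\ge dw^{-2}(C_0\epsilon)^{-\alpha}$. ∎

### 4.2 Learners That Refine

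We first build a deterministic schedule. Its convex bodies $K_t$ bound how far the tasks up to step $t$ extend in each direction.

**Lemma 7 (Schedule).** For every $0<\mu<1$ there are symmetric convex bodies $K_0\subseteq\dots\subseteq K_T$ in $\mathbb R^k$, vectors $v_t,f_t$ and numbers $\omega_t>0$ with the following properties.

1. For every $t$, we have $v_t\in K_t$, $1\le\|v_t\|\le2$, $\langle f_t,v_t\rangle=1$ and $\|f_t\|\le1/\mu$. Moreover, $|\langle f_t,y\rangle|\le\omega_t$ for all $y\in K_{t-1}$.
2. If step $t$ has position $j\le k$ in its block, there is a $j$-dimensional subspace $E_t$ with $E_t\cap\mu\omega_t\mathbb B\subseteq K_{t-1}$.
3. If step $t$ is late, then $\omega_t=\mu^{\alpha-1}$.

*Proof.* Write $\alpha=b+1+\theta$ with $b\ge0$ an integer and $0<\theta\le1$. Put

$$\nu_i(\ell)=p\binom{\ell+i}{i},\qquad J=\sum_{i=0}^r\nu_i(b).$$

We have $B_r(b+1)=\sum_{\ell=0}^b\binom{\ell+r}{r}$. The slope of $B_r$ on $[b+1,b+2]$ is $\binom{b+r+1}{r}=J/p$. So (1) says that $w=\sum_{\ell=0}^b\nu_r(\ell)+\theta J$. Since $\nu_r(0)=p$, this becomes

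$$k=1+F+\sum_{\ell=1}^b\nu_r(\ell),\qquad\text{where }F=\theta J. \tag{8}$$

In particular, $F$ is an integer with $1\le F\le J$.

*The bodies.* Split the coordinates of $\mathbb R^k$ according to (8). There is one coordinate $e_0$, a copy of $\mathbb R^F$, and $\nu_r(\ell)$ coordinates of *level* $\ell$ for each $1\le\ell\le b$. In $\mathbb R^F$ take the chain of Lemma 6 with $\lambda=\mu$, so that $\zeta=\mu^\theta$.

A coordinate with a level is either *fresh* or *spent*, and all start fresh. At any time the body $K$ is the product of:

- the interval $[-1,1]$ for $e_0$ and for each spent coordinate;
- the current ellipsoid of the chain, initially $L_0$;
- the interval $[-\mu^{\alpha-\ell},\mu^{\alpha-\ell}]$ for each fresh coordinate of level $\ell$.

*The steps.* Number the blocks $i=r,r-1,\dots,0$ in order of arrival. We maintain that block $i$ starts with exactly $\nu_i(\ell)$ fresh coordinates of each level $\ell$. The block consists of the following stages, in order.

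- **Opening.** Make $k-\sum_{\ell=1}^b\nu_i(\ell)$ steps with $v_t=f_t=e_0$ and $\omega_t=1$.
- **Stage $b$.** Make $\nu_i(b)$ steps. Each advances the chain from $L_{j-1}$ to $L_j$ and uses $v_t=e_0+y_j$ and $f_t=\phi_j$.
- **Stage $\ell$, for $\ell=b-1,\dots,0$.** Make $\nu_i(\ell)$ steps. Each picks a fresh coordinate vector $e$ of level $\ell+1$, uses $v_t=f_t=e$, and marks $e$ as spent.

In stage $\ell$, for every $0\le\ell\le b$, set $\omega_t=\mu^{\alpha-\ell-1}$.

Each block has $k+\nu_i(0)=w+1$ steps. Over all blocks, the chain is advanced exactly $J$ times. Block $i$ spends $\nu_i(\ell-1)$ coordinates of level $\ell$. By Pascal's rule this leaves $\nu_{i-1}(\ell)$ fresh ones if $i\ge1$, and none if $i=0$. So the construction is well defined, and the bodies are nested.

*The properties.* Property 1 is immediate in the opening and in stages $\ell<b$. In stage $b$ it follows from Lemma 6, since there $\omega_t=\mu^\theta=\zeta$. Property 3 holds because the late steps are exactly those of stage $0$.

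For property 2, consider first the opening. The subspace on which all fresh coordinates vanish has dimension equal to the length of the opening. Within it, $K$ contains the ball of radius $\mu=\mu\omega_t$.

Now consider stage $\ell\ge1$. No coordinate of level below $\ell$ has yet been spent in this block. So the subspace on which the fresh coordinates of those levels vanish has dimension $k-\sum_{\ell'=1}^{\ell-1}\nu_i(\ell')$. This is the position of the last step of the stage. Within this subspace, every factor of $K$ contains the ball of radius $\mu^{\alpha-\ell}=\mu\omega_t$, and hence so does their product.

In both cases, take $E_t$ to be any subspace of the required dimension inside the one described. ∎

We now add randomness. Independently for each early step, draw $z_t$ uniformly from the ball of radius $\mu/(4T)$ in $E_t$. For late steps put $z_t=0$. Define

$$W_0=I,\qquad W_t=W_{t-1}(I+z_tf_t^\top),\qquad u_t=W_tv_t=W_{t-1}(v_t+z_t).$$

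Each perturbation is thus absorbed into a small change of basis. The next lemma shows that in the new basis the earlier tasks remain confined, up to a factor of two.

**Lemma 8 (No Leakage).** The singular values of every $W_t$ lie in $[3/4,4/3]$. Moreover, $W_t^{-1}u_j\in2K_t$ for all $j\le t$.

*Proof.* We have $\|z_t\|\|f_t\|\le1/(4T)$. So the singular values lie between $(1-\frac1{4T})^T\ge\frac34$ and $(1+\frac1{4T})^T\le\frac43$.

For the second claim, start from $W_j^{-1}u_j=v_j\in K_j$. Suppose that $y=W_{t-1}^{-1}u_j\in\beta K_{t-1}$ for some $t>j$. By the Sherman–Morrison formula,

$$W_t^{-1}u_j=y-\frac{\langle f_t,y\rangle}{1+\langle f_t,z_t\rangle}\,z_t .$$

The denominator is at least $3/4$. Property 1 gives $|\langle f_t,y\rangle|\le\beta\omega_t$. We also have $\omega_tz_t\in\frac1{4T}K_{t-1}$, by property 2 for early steps and trivially for late ones. Hence

$$W_t^{-1}u_j\in\beta\Big(1+\frac1{3T}\Big)K_{t-1}\subseteq\beta\Big(1+\frac1{3T}\Big)K_t.$$

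After at most $T$ steps, the accumulated factor is at most $e^{1/3}<2$. ∎

**Proof of Theorem 2(b).** Take $\mu=C_0T^3\epsilon<1$ and present the tasks $Gu_t$ just defined. Lemma 8 gives $3/4\le\|u_t\|\le8/3$, so (7) applies. We bound its terms for the two kinds of step.

*Early steps.* Let step $t$ have position $j\le k$. Condition on a matrix $G$ satisfying $\mathcal G$, on $z_1,\dots,z_{t-1}$, on the examples of the earlier tasks, and on the learner's coins. This fixes $H_t$ and $A=GW_{t-1}$, and leaves the distribution of $z_t$ unchanged.

The least singular value of $A$ is at least $3/8$. So $AE_t$ has dimension $j>\dim H_t$ and contains a unit vector $e\perp H_t$. The linear function $z\mapsto\langle e,Az\rangle$ on $E_t$ has norm at least $3/8$.

If the step is predicted, then $|\langle e,Av_t\rangle+\langle e,Az_t\rangle|\le\epsilon'$. This confines one coordinate of $z_t$, in a suitable orthonormal basis of $E_t$, to an interval of length at most $16\epsilon'/3$. A coordinate of a uniform point in a $j$-dimensional ball of radius $R$ has density at most $\sqrt j/R$. So the step is predicted with probability at most

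$$\frac{16\epsilon'}3\cdot\frac{4T\sqrt k}{\mu}\le\frac{C'}{C_0T}.$$

*Late steps.* Condition on all the $z_j$ and on the learner's coins. Put $f=W_{t-1}^{-\top}f_t$. Since $z_t=0$, we have $\langle f,u_t\rangle=1$. By Lemmas 7 and 8, for every $j<t$,

$$|\langle f,u_j\rangle|=|\langle f_t,W_{t-1}^{-1}u_j\rangle|\le2\mu^{\alpha-1}.$$

Also $\|f\|\le4/(3\mu)\le1/(2\rho)$ when $C_0$ is large. By Lemma 5, the step is predicted with probability at most $C'nT\epsilon\mu^{\alpha-1}/d+e^{-d}$.

Here $C'$ does not depend on $C_0$. Summing in (7) and using $T^2\epsilon\le\mu/C_0$, we obtain

$$\frac23\le2e^{-d/32}+Te^{-d}+\frac{C'}{C_0}+\frac{C'}{C_0}\cdot\frac{n\mu^\alpha}{d}.$$

For large $C_0$ the first three terms sum to at most $1/3$, and in particular $C'/C_0\le1/3$. Hence $n\ge d\mu^{-\alpha}$. ∎

## 5 Discussion

Width and the number of refinements determine the exponent of $1/\epsilon$ through the single equation (1). A frozen learner with no spare features pays exponentially in $k$, and a few refinements remove most of that exponent. The optimal exponent is reached by truncating an eigendecomposition, at a threshold that depends on the remaining budget. Unlimited memory and fresh examples of old tasks do not improve it.

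We have determined the exponent but not the factors around it. For frozen learners, the bounds on the leading term agree up to a constant in the base and a factor polynomial in $w$ and the logarithms. For $r\ge1$, the lower bound loses a factor $T^3$ in the base, and we do not know whether this loss is necessary.

Our bounds also count examples only. Algorithm 1 is polynomial-time linear algebra apart from Fit, which searches a net and can be replaced by any routine with the guarantee of Lemma 1. Finally, it would be interesting to find the corresponding trade-off for nonlinear features, where the number of neurons can exceed the dimension of the span of the heads.
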